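# A Short Proof of the Invariance Theorem for Imbalanced Classification Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Mullick, Datta, Dhekane and Das determined which of five multi-class performance indices are unaffected by the class proportions of the test set, and which have bounds independent of the number of classes. Their proof uses three lemmas, including a perturbation argument for the one-versus-all AUROC, and then treats each index separately. We prove the whole theorem from one inequality, obtained by separating the largest class from the others. This inequality gives the exact lower bounds of both AUROC indices. The remaining claims are read off from the definitions, two permutation matrices and one family of counterexamples. The companion theorems on two-class and modified indices also follow in a few lines.

## 1. Introduction

### 1.1 Overview

A performance index condenses the confusion matrix of a classifier into one number. Under class imbalance, plain accuracy mostly reflects the large classes, so other indices are preferred. Five common choices for $C$ classes are listed in Table 1.

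**Table 1.** The multi-class indices (formulas in Definition 3).

| Index | Symbol | Description |
|---|---|---|
| GMean | $\gamma_C$ | Geometric mean of the recalls |
| ACSA | $\alpha$ | Arithmetic mean of the recalls |
| AUROC-OVO | $\rho_o$ | Discrete ROC area, averaged over pairs of classes |
| AUROC-OVA | $\rho_a$ | Discrete ROC area, averaged over one-versus-all problems |
| AURPC-OVA | $\kappa_a$ | Arithmetic mean of all recalls and precisions |

The main theorem of Mullick et al. [1, Theorem 3] decides, for each of these indices, whether it meets two conditions needed to compare scores across test sets. This article gives a simpler proof of that theorem.

### 1.2 Background

Invariance under rescaling of the classes was studied by Sokolova and Lapalme [2]. Bradley et al. [3] enforced it for Precision by replacing counts with rates. Opitz [4] applied this normalization to arbitrary indices. He also showed that the arithmetic and geometric means of the recalls are invariant, while mean precision is not. Prati [5] characterized the invariant two-class indices as the functions of recall and specificity.

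On the range of an index, Gösgens et al. [6] showed that $\alpha$ and $\kappa_a$ have constant best and worst values, and that one-versus-all averaging need not preserve a constant worst value. Prati [7] reported lower bounds that grow with $C$ for indices computed from pooled counts, and Thomas [8] examined the inflation of scores by true negatives. Yang et al. [9, Theorem 1] recorded that the two multi-class AUCs agree when the classes are balanced.

These works overlap with parts of the theorem, but the only proof of the whole statement known to us is the one in [1].

### 1.3 Motivation

The theorem concerns two distortions, named in [1].

**Type 1 distortion:** the score changes with the class sizes, although the classifier behaves in the same way on every class.

**Type 2 distortion:** the range of possible scores changes with the number of classes.

**Example 1.** The matrices
$$
\begin{bmatrix}1&1&0\\0&1&0\\0&0&1\end{bmatrix}
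\quad\text{and}\quad
\begin{bmatrix}2&2&0\\0&1&0\\0&0&1\end{bmatrix}
$$
describe the same class-wise behaviour, yet their AUROC-OVA values are $31/36$ and $17/20$. On a balanced test set, a classifier that is always wrong has AUROC-OVA $1/4$ with three classes and $4/9$ with ten.

The only real difficulty in the theorem is the lower bound of AUROC-OVA, because its false positive rates have different denominators. In [1], the worst confusion matrix is located by adding a constrained perturbation and comparing the costs of different errors. That optimization can be avoided. The errors made on the largest class contribute at most $1$ to the sum of the false positive rates, and so do the errors made on all other classes together.

### 1.4 Contribution

Table 2 compares the two proofs.

**Table 2.** Steps in the proof of the main theorem.

| Step | Proof in [1] | Proof given here |
|---|---|---|
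| Lower bound of $\rho_a$ | Perturbation argument | Split one sum into two parts |
| Lower bound of $\rho_o$ | Two further lemmas | Balanced case of the same bound |
| Bounds of $\gamma_C,\alpha,\kappa_a$ | Three separate arguments | Two permutation matrices |
| Invariance | Three rescaling computations | Visible in the definitions |
| Non-invariance | Two rescaled formulas, without an example | One explicit family |

The contributions are as follows.

1. We give a direct proof of the lower bound of $\rho_a$ (Lemma 1). The formula and its extremal matrix are from [1, Lemma 3]; the argument is what is new.
2. We deduce the main theorem (Theorem 2) from this lemma alone, with exact bounds for every $C$. Row normalization [3, 4] and the balanced-case identity [9] are known ideas, and our counterexample resembles one used for mean precision in [4].
3. We show that $(C-2)/(2C)$, which appears in [1] as a weak lower limit of $\rho_a$, is its exact infimum. This makes the comparison between $C$ and $C+1$ classes independent of the class sizes (see Remark 2).

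No cited result is assumed in any proof. Section 2 states the conditions, and Sections 3 and 4 treat the two-class and multi-class indices independently of each other. Section 5 discusses the scope of the theorem, and Section 6 concludes.

## 2. Desirable properties of an index

**Definition 1.** For $C\ge2$, let $\mathbb M_C$ be the set of *confusion matrices*: the $C\times C$ matrices $M=[m_{ij}]$ with non-negative integer entries and positive row sums. The entry $m_{ij}$ counts the points of class $i$ that are assigned to class $j$. Write
$$
n_i=\sum_j m_{ij},\qquad k_j=\sum_i m_{ij},\qquad n=\sum_i n_i,\qquad r_{ij}=\frac{m_{ij}}{n_i}.
$$
We call $R=[r_{ij}]$ the *rate matrix* of $M$. For an index $f$, let $\mathcal L_C(f)$ and $\mathcal U_C(f)$ be its infimum and supremum over $\mathbb M_C$.

The following conditions are those of [1].

**Condition 1.** $f(M)=f(M')$ whenever $M$ and $M'$ have the same rate matrix. Equivalently, $f$ is a function of $R$.

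**Condition 2.** $\mathcal L_C(f)=\mathcal L_{C+1}(f)$ and $\mathcal U_C(f)=\mathcal U_{C+1}(f)$ for all $C\ge2$.

**Condition 3.** Fix $C$ and a class $i$. Over matrices with $r_{ii}=\epsilon$ and $r_{jj}\ge1-\epsilon$ for all $j\ne i$, the lower limit of $f$ as $\epsilon\to0^+$ exceeds $\mathcal L_C(f)$.

Condition 3 is stated in the form in which [1] verifies it. It plays no part in the main theorem.

A precision $m_{jj}/k_j$ is undefined when $k_j=0$. One may exclude such matrices for the index concerned, or give $0/0$ any fixed value in $[0,1]$. The proofs hold under either convention.

## 3. Analysis of the two-class indices

**Definition 2.** Let $C=2$, with class 1 positive. GMean, AUROC, Precision and AURPC are, respectively,
$$
\gamma_2=\sqrt{r_{11}r_{22}},\qquad \rho=\frac{r_{11}+r_{22}}2,\qquad \zeta=\frac{m_{11}}{k_1},\qquad \kappa=\frac{r_{11}+\zeta}2 .
$$
The modified Precision and AURPC are $\hat\zeta(M)=\zeta(R)$ and $\hat\kappa(M)=\kappa(R)$.

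**Theorem 1** ([1, Theorems 1 and 2]). *Condition 1 holds for $\gamma_2,\rho,\hat\zeta,\hat\kappa$ and fails for $\zeta,\kappa$.*

*Proof.* The first four are functions of $R$. The matrices with rows $(1,0)$ and $(t,t)$, for $t=1,2,\dots$, share one rate matrix and have $r_{11}=1$ and $\zeta=1/(t+1)$. So $\zeta$ and $\kappa$ vary with $t$. ∎

## 4. Analysis of the multi-class indices

**Definition 3.** For $M\in\mathbb M_C$,
$$
\gamma_C=\Big(\prod_j r_{jj}\Big)^{1/C},\qquad
\alpha=\frac1C\sum_j r_{jj},\qquad
\kappa_a=\frac1{2C}\sum_j\Big(\frac{m_{jj}}{k_j}+r_{jj}\Big),
$$
$$
\rho_o=\frac1{2C}\sum_j\Big(1+r_{jj}-\sum_{i\ne j}\frac{r_{ij}}{C-1}\Big),\qquad
\rho_a=\frac1{2C}\sum_j\Big(1+r_{jj}-\frac{k_j-m_{jj}}{n-n_j}\Big).
$$

These formulas also make sense for non-negative real entries, and they do not depend on how the classes are numbered. Since $k_j-m_{jj}$ is the sum of the off-diagonal entries in column $j$,
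$$
\rho_a=\frac{1+\alpha}{2}-\frac{\Phi}{2C},\qquad\text{where}\quad \Phi=\sum_{i}\sum_{j\ne i}\frac{m_{ij}}{n-n_j}. \tag{1}
$$
Every row of $R$ sums to $1$. When $\rho_a$ is evaluated at $R$, each denominator $n-n_j$ therefore becomes $C-1$, and
$$
\rho_o(M)=\rho_a(R). \tag{2}
$$

**Lemma 1.** *Among non-negative real matrices with row sums $n_1\ge n_2\ge\dots\ge n_C>0$, the minimum of $\rho_a$ is*
$$
\frac1{2C}\Big(C-1-\frac{n_1}{n-n_2}\Big). \tag{3}
$$
*It is attained by assigning all of class 1 to class 2, and all other classes to class 1.*

*Proof.* In $\Phi$, the terms from row 1 have numerators totalling at most $n_1$, and denominators at least $n-n_2$. The remaining terms have numerators totalling at most $n-n_1$, and denominators at least $n-n_1$. Hence
$$
\Phi\le\frac{n_1}{n-n_2}+1 .
$$
Substituting this and $\alpha\ge0$ into (1) gives the bound (3). The stated assignment makes both inequalities equalities. ∎

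We can now prove the main theorem.

**Theorem 2** ([1, Theorem 3], with exact bounds).

1. *GMean $\gamma_C$ meets Conditions 1 and 2.*
2. *ACSA $\alpha$ meets Conditions 1 and 2.*
3. *AUROC-OVO $\rho_o$ meets Condition 1 and violates Condition 2.*
4. *AUROC-OVA $\rho_a$ violates Condition 1 for every $C\ge3$, and violates Condition 2.*
5. *AURPC-OVA $\kappa_a$ violates Condition 1 for every $C\ge2$, and meets Condition 2.*

*More precisely, for every $C\ge2$ all five indices have $\mathcal U_C=1$, and*
$$
\mathcal L_C(\gamma_C)=\mathcal L_C(\alpha)=\mathcal L_C(\kappa_a)=0,\qquad
\mathcal L_C(\rho_o)=\frac12-\frac1{2(C-1)},\qquad
\mathcal L_C(\rho_a)=\frac12-\frac1C .
$$

*Proof.* **Condition 1.** By definition, $\gamma_C$, $\alpha$ and $\rho_o$ are functions of $R$. For the other two indices, replace the first row of the identity matrix by $(t,t,0,\dots,0)$, with $t=1,2,\dots$. The rate matrix does not depend on $t$. The precision of class 2 is $1/(t+1)$ and all other precisions are $1$, so $\kappa_a$ varies with $t$. Also $\Phi=t/(2t+C-2)$, so by (1) $\rho_a$ varies with $t$ when $C\ge3$.

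**Condition 2.** All five indices are at most $1$, with equality at the identity matrix. The indices $\gamma_C$, $\alpha$ and $\kappa_a$ are non-negative, and they vanish at the permutation matrix of a $C$-cycle.

By (2), the values of $\rho_o$ are values of $\rho_a$ on matrices with all row sums $1$. For these row sums, the minimizer in Lemma 1 is a confusion matrix equal to its own rate matrix. Hence
$$
\mathcal L_C(\rho_o)=\frac1{2C}\Big(C-1-\frac1{C-1}\Big)=\frac12-\frac1{2(C-1)} .
$$

For $\rho_a$ the class sizes are free. The ratio $n_1/(n-n_2)$ in (3) is at most $1$, and it tends to $1$ for the sizes $(t,1,\dots,1)$ as $t\to\infty$. Hence
$$
\mathcal L_C(\rho_a)=\frac{C-2}{2C}=\frac12-\frac1C .
$$
Both of these lower bounds increase strictly with $C$. ∎

The remaining two theorems of [1] involve a modified form of $\kappa_a$.

**Definition 4.** The mAURPC-OVA index is $\hat\kappa_a(M)=\kappa_a(R)$.

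**Theorem 3** ([1, Theorems 4 and 5]). *The index $\hat\kappa_a$ meets Conditions 1 and 2. Condition 3 holds for $\alpha$ and $\hat\kappa_a$ and fails for $\gamma_C$.*

*Proof.* The index $\hat\kappa_a$ is a function of $R$ with values in $[0,1]$. It takes the values $1$ and $0$ at the two permutation matrices used above. This gives Conditions 1 and 2.

All three indices thus have $\mathcal L_C=0$. In the limit of Condition 3 we have $\gamma_C\le\epsilon^{1/C}\to0$, whereas $\alpha\to(C-1)/C>0$ and $\hat\kappa_a\ge\alpha/2$. ∎

## 5. Discussion on the scope of the theorem

**Remark 1.** The restriction $C\ge3$ in part 4 is implicit in the multi-class setting of [1], and it cannot be removed. For $C=2$ we have $\Phi=r_{12}+r_{21}=2-2\alpha$. Then (1) gives $\rho_a=\alpha$, which meets Condition 1.

**Remark 2.** For $C\ge3$ we have $n_1<n-n_2$, so $\rho_a$ has no minimum on $\mathbb M_C$. The lower bound in Condition 2 must therefore be read as an infimum.

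The proof in [1] instead compares the values of (3) for $C$ and $C+1$ classes. These depend on the class sizes and can coincide: both $(5,5,5,5)$ and $(12,2,2,2,2)$ give $1/3$. Taking the infimum over all sizes removes this ambiguity. No information about prescribed sizes is lost, since Lemma 1 gives the exact minimum for each choice. In particular, on balanced test sets the minimum of $\rho_a$ is $\mathcal L_C(\rho_o)$, which also increases strictly with $C$.

**Remark 3.** Theorem 2 justifies both normalizations proposed in [1]. With $\lambda_C=(C-2)/(2C)$, the index $(\rho_a-\lambda_C)/(1-\lambda_C)$ has infimum $0$ and supremum $1$, so it meets Condition 2. For $\rho_o$, the off-diagonal entries of $R$ sum to $C(1-\alpha)$, and (1) and (2) give
$$
\rho_o=\frac{C\alpha+C-2}{2(C-1)} .
$$
Rescaling $\rho_o$ to $[0,1]$ therefore returns $\alpha$. This identity is [1, Lemma 2], which our proof did not need.

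## 6. Conclusion and future works

The classification of the five indices in [1] rests on one estimate for the sum of the one-versus-all false positive rates. Balanced class sizes turn that estimate into the lower bound of AUROC-OVO, and one dominant class turns it into the lower bound of AUROC-OVA. Everything else follows by inspection.

The estimate uses the fact that each test point has one true label and one predicted label. A natural next question is what replaces it in multi-label classification when the number of labels per point is bounded.
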